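# Iteration complexity of the cutting-plane method for SOCPs via semi-infinite representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order cone programming problem (SOCP) can be solved through linear relaxations by repeatedly adding the most violated inequality of each cone. We determine how the worst-case number of iterations grows with the cone dimension $d$ when ties are broken consistently. At a fixed tolerance, it is $\exp(d^{2/3+o(1)})$ for one cone and $\exp(\Theta(d))$ for two cones. Thus, with one cone and arbitrary linear constraints, the method is subexponential, although every polyhedral approximation of the cone in its own space has exponentially many facets. The method remains subexponential at high accuracy, with a bound linear in $\log(1/\varepsilon)$. It is nevertheless not a polynomial-time algorithm: we construct SOCPs of polynomial size, with one cone and no ties, that require $2^{\Omega(\sqrt d)}$ iterations. After a scaling of the objective, the lower bounds on the number of iterations also hold for the adaptive LP-Newton method of Okuno and Tanaka.

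## 1 Introduction

This paper concerns the second-order cone programming problem (SOCP)

$$
\begin{array}{ll}
\text{maximize} & c^\top x\\
\text{subject to} & Ax=b,\quad x^0\ge 0,\quad x^i\in\mathcal K\quad(i=1,\dots,p),
\end{array}\tag{1}
$$

where $x=(x^0,x^1,\dots,x^p)$, $x^i=(t^i,\bar x^i)$, and

$$\mathcal K=\{(t,\bar x)\in\mathbb R\times\mathbb R^d:\|\bar x\|\le t\},\qquad d\ge2.$$

The dimension of $x^0$ and the number of equations are unrestricted. Each cone constraint has the semi-infinite representation

$$u^\top\bar x^i\le t^i\qquad(u\in\mathbb R^d,\ \|u\|=1).\tag{2}$$

The cutting-plane method of Kelley [12] and Cheney and Goldstein [5] keeps finitely many of these inequalities, solves the resulting linear program (LP), and adds the most violated ones. Such cuts are a standard tool in mixed-integer conic optimization [6, 18].

Okuno and Tanaka [17] combined these cuts with the LP-Newton method of Fujishige et al. [8]. They proved that the resulting adaptive LP-Newton (ALPN) method converges, but gave no iteration bound for nonpolyhedral cones. Their experiments show an unusual dependence on the cone structure. In eight of the nine groups of instances in their Table 1, the iteration count rises as the cones become fewer and larger, peaks at two cones, and falls for a single cone.

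Earlier work points to exponential behavior in the dimension. Packing arguments give exponential upper bounds [15]. Approximating a ball within a constant factor takes exponentially many inequalities [3], unless variables are added as in [4, 18]. The textbook exponential example for Kelley's method [16, Example 3.3.1] is built from the squared Euclidean norm. That example, however, lets an adversary choose freely among the optimal solutions of each relaxation. The exponential example of Hijazi et al. [9] relies on integer variables. Recent lower bounds for nearest-point algorithms [7] concern the projection subroutines of LP-Newton methods rather than the number of cuts.

Our purpose is to determine how many rounds of cuts are needed without such an adversary. Let $T(p,d,\varepsilon)$ be the worst-case number of iterations at relative tolerance $\varepsilon\in(0,1/4]$, with ties broken lexicographically. We prove the following.

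- For one cone (Theorems 1 and 3),
$$\exp(\Omega(d^{2/3}))\le T(1,d,\varepsilon)\le\exp\big(O(d^{2/3}\log d\,\log(1/\varepsilon))\big).$$
- At high accuracy (Theorem 2),
$$T(1,d,\varepsilon)\le\exp\big(O(d^{5/6}\sqrt{\log d})\big)\log(1/\varepsilon).$$
- Some instances with one cone and encoding length polynomial in $d$ require $2^{\Omega(\sqrt d)}$ iterations (Theorem 3).
- For fixed $p\ge2$ and fixed $\varepsilon$, $T(p,d,\varepsilon)=\exp(\Theta(d))$ (Theorem 4).

Every relaxation counted in the lower bounds has a unique optimum, so no tie-breaking rule avoids them. To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound without ties was known for one second-order cone.

Section 2 states the algorithm. Section 3 proves the upper bounds. Section 4 proves the lower bounds and transfers them to the ALPN method. Section 5 lists what remains open.

## 2 Cutting-plane algorithm

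We use the initial approximation from the experiments of [17].

> **Algorithm 1** Cutting-plane method for SOCP (1)
>
> 1. Set $P_1:=\{x:Ax=b,\ x^0\ge0,\ \|\bar x^i\|_\infty\le t^i\ (i=1,\dots,p)\}$ and $k:=1$.
> 2. Let $x^{(k)}$ be the lexicographically largest maximizer of $c^\top x$ over $P_k$.
> 3. If $(1-\varepsilon)\|\bar x^{i,(k)}\|\le t^{i,(k)}$ for all $i$, return $x^{(k)}$.
> 4. For each $i$ that fails this test, add inequality (2) with $u=\bar x^{i,(k)}/\|\bar x^{i,(k)}\|$. Call the new polytope $P_{k+1}$, increase $k$, and go to Step 2.

We count the iterations that reach Step 4, and $T(p,d,\varepsilon)$ is the supremum of this count over the instances satisfying Assumption 1 below. The output has objective value at least the optimal value of (1), and it violates the $i$-th cone constraint by at most $\varepsilon t^i/(1-\varepsilon)$.

Any LP algorithm may be used in Step 2. The ALPN method instead performs a single LP-Newton step between two rounds of cuts. We treat it in Section 4.4.

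We use two standard estimates. If $\theta$ is uniform on the unit sphere of $\mathbb R^m$ and $a\ge0$, then [3, Lemma 2.2]

$$\Pr[\theta_1> a]\le e^{-ma^2/2}.\tag{3}$$

If $Z\subset\mathbb R^d$ is finite with pairwise distances at least $a$, and $\xi$ is a standard Gaussian vector, then Sudakov's inequality [13, Theorem 3.18] gives

$$\mathbb E\max_{z\in Z}\xi^\top z\ge c_0\,a\sqrt{\log|Z|},\tag{4}$$

where $c_0>0$ is an absolute constant.

## 3 Convergence analysis

**Assumption 1.** SOCP (1) is feasible and $P_1$ is bounded.

**Remark 1.** Some consistency in Step 2 is necessary. Take $c=0$, $t^1=1$, and $\|\bar x^1\|_\infty\le2/\sqrt d$. By the Gilbert–Varshamov bound, this cube has $2^{\Omega(d)}$ vertices with pairwise Hamming distances at least $d/4$. They have norm $2$ and pairwise inner products at most $2$, so none of them is removed by the cut of another. With arbitrary tie-breaking, all of them can be visited. The example in [16] uses the same mechanism.

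Throughout this section, $p=1$ and the block index is omitted. For each counted iteration $k$, define its *direction* and *radius* by

$$u_k=\frac{\bar x^{(k)}}{\|\bar x^{(k)}\|},\qquad r_k=\Big(2-\frac{2t^{(k)}}{\|\bar x^{(k)}\|}\Big)^{1/2}.$$

For every unit vector $u$,

$$u^\top\bar x^{(k)}-t^{(k)}=\tfrac12\|\bar x^{(k)}\|\big(r_k^2-\|u-u_k\|^2\big).\tag{5}$$

The point $x^{(k)}$ fails the stopping test, has $t^{(k)}\ge0$, and satisfies all earlier cuts. Hence

$$\sqrt{2\varepsilon}<r_k\le\sqrt2,\qquad\|u_j-u_k\|\ge r_k\quad(j<k).\tag{6}$$

The *scale* of $k$ is the number $\rho\in\{\sqrt2,\sqrt2/2,\sqrt2/4,\dots\}$ with $\rho/2<r_k\le\rho$. At most $\Lambda:=\lceil\frac12\log_2(1/\varepsilon)\rceil$ scales occur.

We begin with three lemmas. The first is the only place where the optimality of the iterates is used.

**Lemma 1.** *Let $S$ be a nonempty set of iterations. There are weights $\lambda_j\ge0$ summing to one, supported on at most $d+1$ iterations in $[\min S,\max S]$, such that*

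$$\sum_j\lambda_j\|u_j-u_k\|^2<r_k^2\qquad(k\in S).$$

*Proof.* Order points by their objective values, and lexicographically when these are equal. The iterates decrease in this order, and each set $\{x:x\succeq x'\}$ is convex.

Put $k_1=\min S$, $k_2=\max S$, and $Q=\operatorname{conv}\{x^{(k)}:k\in S\}$. Then $Q\subseteq P_{k_1}$, and $x\succeq x^{(k_2)}$ for all $x\in Q$. The point $x^{(k_2)}$ is the largest point of $P_{k_2}$ and is removed by its own cut. Thus $Q\cap P_{k_2+1}=\emptyset$, which means

$$\max_{k_1\le j\le k_2}\,(u_j^\top\bar x-t)>0\qquad(x\in Q).$$

By the minimax theorem, some convex combination $\sum_j\lambda_j(u_j^\top\bar x-t)$ is positive on $Q$. This function depends only on $\sum_j\lambda_ju_j\in\mathbb R^d$, so Carathéodory's theorem reduces the support to $d+1$ indices. The claim now follows from (5). ∎

The next lemma is a spherical-code bound of a known type [1, 11]. We include a short proof based on Welch's inequality [19].

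**Lemma 2.** *Let $0<\alpha\le1/10$ and $s=\lceil90\alpha^2m\rceil$. If $N$ unit vectors in $\mathbb R^m$ have pairwise inner products at most $\alpha$, then $N\le\alpha^{-(2s+1)}$.*

*Proof.* Let $\tau$ be the inner product of two independent uniform samples $y,y'$ from the set. Every moment $\mathbb E\tau^j=\|\mathbb Ey^{\otimes j}\|^2$ is nonnegative.

The entrywise $s$-th power of the Gram matrix has trace $N$. Since $s\le m$, its rank is at most $\binom{m+s-1}{s}\le(2em/s)^s$. The Cauchy–Schwarz inequality for its eigenvalues gives $\mathbb E\tau^{2s}\ge(s/2em)^s\ge(4\alpha)^{2s}$. Therefore

$$\mathbb E(\tau+\alpha)^{2s+1}\ge\alpha(4\alpha)^{2s}\ge2(2\alpha)^{2s+1}.$$

An odd power is increasing, so the left side is at most $2^{2s+1}/N+(2\alpha)^{2s+1}$. Comparing the two bounds proves the lemma. ∎

The third lemma limits how often the scale can increase. Its proof adapts the idea that the statistical dimensions of polar cones add up to the ambient dimension [2].

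**Lemma 3.** *Let $S_1,\dots,S_G$ be nonempty sets of iterations. Suppose that all elements of $S_g$ have scale $\rho_g$, that $\rho_1<\dots<\rho_G$, and that $\max S_g<\min S_{g+1}$. Then, for an absolute constant $C$,*

$$\sum_{g=3}^G\log(|S_g|+1)\le Cd.$$

*Proof.* Apply Lemma 1 to the union of the sets, and put $y_k=u_k-\sum_j\lambda_ju_j$ for $k$ in this union. Convexity gives $\|y_k\|<r_k$. For $j<k$, (6) gives $\|y_j-y_k\|>\|y_k\|$, so

$$2y_j^\top y_k<\|y_j\|^2<r_j^2.$$

Let $Z_g=\{0\}\cup\{y_k/\rho_g:k\in S_g\}$. These sets lie in the unit ball, and

$$z^\top z'\le\frac{\rho_g}{2\rho_{g'}}\le2^{g-g'-1}\qquad(z\in Z_g,\ z'\in Z_{g'},\ g<g').\tag{7}$$

Let $g\ge3$. By (6), the points $y_k/\rho_g$ with $k\in S_g$ are more than $1/2$ apart. Taking any $j\in S_1$, we also get $\|y_k\|\ge r_k-r_j>\rho_g/4$. Hence (4) yields

$$a_g:=\mathbb E\max_{z\in Z_g}\xi^\top z\ge\tfrac14c_0\sqrt{\log(|S_g|+1)}.$$

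Let $z_g(\xi)$ attain this maximum, and let all sums run over indices at least $3$. By (7),

$$\Big\|\sum_ga_gz_g(\xi)\Big\|^2\le\sum_ga_g^2+\sum_{g<g'}2^{g-g'}a_ga_{g'}\le2\sum_ga_g^2.$$

It follows that

$$\sum_ga_g^2=\mathbb E\,\xi^\top\sum_ga_gz_g(\xi)\le\Big(2d\sum_ga_g^2\Big)^{1/2}.$$

Thus $\sum_ga_g^2\le2d$. ∎

For an interval $I$ of iterations, put $N_I(\rho)=1+|\{k\in I:r_k\le\rho\}|$. The following doubling property is the main step.

**Proposition 1.** *There is a number $X=\exp(O(d^{2/3}\log d))$ such that $N_I(\rho)\le X\,N_I(\rho/2)$ for all $I$ and all $\rho>0$.*

*Proof.* Put $K=30\lceil d^{1/3}\rceil$ and $\rho'=\rho\sqrt{1-1/K}$. Let $J$ be an interval in which all radii exceed $\rho'$. By (6), the directions of any two iterations in $J$ are more than $\rho'$ apart. We first bound the size of $S_0=\{k\in J:r_k\le\rho\}$.

Say that $j$ *covers* $k$ if $\|u_j-u_k\|<r_k$. By (6), this implies $j\ge k$. If $S_{h-1}$ is nonempty, Lemma 1 provides an index $j_h\in[\min S_{h-1},\max S_{h-1}]$ that covers at least $|S_{h-1}|/(d+1)$ of its elements. Let $S_h$ consist of these elements other than $j_h$. If $S_{h-1}$ is empty, let $S_h$ be empty. Then

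$$|S_0|+1\le(d+2)^K(|S_K|+1).$$

Suppose that $S_K\ne\emptyset$. The indices $j_1>\dots>j_K$ lie in $J$, and each of them covers all of $S_K$. Let $z$ be the mean of their directions. Then

$$\frac1K\sum_h\|u_{j_h}-z\|^2=\frac1{2K^2}\sum_{h,h'}\|u_{j_h}-u_{j_{h'}}\|^2\ge\frac12\Big(1-\frac1K\Big)^2\rho^2\ge\Big(\frac12-\frac1K\Big)\rho^2.$$

For $k\in S_K$, it follows that

$$\|u_k-z\|^2=\frac1K\sum_h\|u_k-u_{j_h}\|^2-\frac1K\sum_h\|u_{j_h}-z\|^2<\Big(\frac12+\frac1K\Big)\rho^2.$$

Append a coordinate to each vector $u_k-z$ so that its squared norm becomes $(\frac12+\frac1K)\rho^2$. This does not decrease distances. After normalization, we have $|S_K|$ unit vectors in $\mathbb R^{d+1}$ with pairwise inner products at most

$$1-\frac{1-1/K}{1+2/K}\le\frac3K.$$

Lemma 2 with $\alpha=3/K$ gives $|S_K|\le\exp(O(d^{1/3}\log d))$. Hence $|S_0|+1\le B$ for some $B=\exp(O(d^{1/3}\log d))$ that depends only on $d$.

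The iterations of radius at most $\rho'$ divide $I$ into $N_I(\rho')$ possibly empty intervals of the type just considered. Thus $N_I(\rho)\le B\,N_I(\rho')$. Since $(1-1/K)^K<1/2$, applying this inequality $2K$ times proves the claim with $X=B^{2K}$. ∎

**Theorem 1.** *$T(1,d,\varepsilon)\le\exp\big(O(d^{2/3}\log d\,\log(1/\varepsilon))\big)$.*

*Proof.* The run is finite by (6). Let $I$ be the set of all counted iterations. No radius is at most $\sqrt2\cdot2^{-\Lambda}$, so Proposition 1 gives $|I|+1=N_I(\sqrt2)\le X^\Lambda$. ∎

**Theorem 2.** *$T(1,d,\varepsilon)\le\exp\big(O(d^{5/6}\sqrt{\log d})\big)\log(1/\varepsilon)$.*

*Proof.* We first divide the run into intervals with few scales. The *rank* of $k$ is the maximum length of a subsequence of iterations that ends at $k$ and has strictly increasing scales. Lemma 3 for singletons bounds all ranks by some $m=O(d)$. Among iterations of equal rank, the scale never increases.

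Start a new interval whenever a pair (rank, scale) occurs for the first time. This produces at most $m\Lambda$ intervals. Within one interval, iterations of equal rank have equal scale, so at most $m$ scales occur.

Consider an interval of length $W$, and put $Y=4Xm$. The interval contains a set $S^{(0)}$ of at least $W/m$ iterations with a common scale. Suppose that $S^{(g)}$ has common scale $\rho$ and at least $Y$ elements. Split it into its first $\lfloor|S^{(g)}|/2\rfloor$ elements and a remainder $R^{(g)}$. By Proposition 1, the interval spanned by the first part contains at least

$$\frac{|S^{(g)}|}{2X}-1\ge\frac{|S^{(g)}|}{4X}$$

iterations of radius at most $\rho/2$. At least $|S^{(g)}|/Y$ of them have a common scale. Let them form $S^{(g+1)}$.

If $W\ge mY^{2G}$, we obtain sets $R^{(G-1)},\dots,R^{(0)}$ with at least $Y^G$ elements each. In this order they satisfy the hypotheses of Lemma 3, so $(G-2)G\log Y\le Cd$. This is false for $G=3+\lceil\sqrt{Cd/\log Y}\rceil$. Therefore

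$$\log W=O\big(\log Y+\sqrt{d\log Y}\big)=O\big(d^{5/6}\sqrt{\log d}\big).$$

Multiplying by the number of intervals completes the proof. ∎

**Remark 2.** The same proofs apply if $P_1$ is any compact convex set on which $t\ge0$. They also apply if Step 2 selects the maximizer of least norm.

## 4 Lower bounds

In this section, $d$ is sufficiently large. For one cone, we fix $t=1$, so the cone constraint becomes the unit ball. We first construct the points that the algorithm should visit, and then linear constraints that force it to visit them.

### 4.1 Description of the points

The points $a_v\in\mathbb R^d$ are indexed by the nodes $v$ of the complete binary tree of depth $H$. Nodes are binary strings, $|v|$ is the depth of $v$, and the subtree of $v$ includes $v$. We order the nodes in *postorder*: the subtree of $w0$ comes first, then the subtree of $w1$, and then $w$. The cut generated at $a_v$ is $f_v(\bar x)\le0$, where

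$$f_v(\bar x)=a_v^\top\bar x-\|a_v\|.$$

Let $q$ be an integer with $10\le q\le d^{1/3}$. Put $\sigma=1/q$, $\omega=2\sigma^2$, and $H=\lfloor q^2/4\rfloor$. For $0\le\ell\le H$, define

$$\eta_\ell=2+\ell\omega,\qquad\rho_\ell=\eta_\ell+\sigma,\qquad\beta_\ell=\rho_\ell^2-\eta_\ell,$$

$$\lambda_\ell=\frac{\sigma+\omega}{\beta_\ell},\qquad\eta'_\ell=\eta_\ell+\lambda_\ell^2\beta_\ell,\qquad\mu_\ell=\frac{\rho_\ell-\eta'_{\ell-1}}{\beta_\ell}\quad(\ell\ge1).$$

We have $2<\rho_\ell<3$, $\beta_\ell\ge2$, and $(\sigma+\omega)^2\le\omega$. Consequently,

$$\lambda_\ell^2\beta_\ell\le\omega/2,\qquad\eta'_{\ell-1}\le\eta_\ell-\omega/2,\qquad0<\mu_\ell\le\lambda_\ell.\tag{8}$$

Let $F_0,\dots,F_H$ be mutually orthogonal coordinate subspaces of dimension $16$. Their total dimension is at most $d/2$. In $F_\ell$, choose mutually orthogonal vectors $y_\ell^0,y_\ell^1,z_\ell^0,z_\ell^1$ with $\|y_\ell^0\|^2=\|y_\ell^1\|^2=\beta_\ell$. Put

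$$g_\ell^0=z_\ell^0,\qquad g_\ell^1=\mu_\ell y_\ell^0+z_\ell^1\quad(\ell\ge1).$$

Choose the lengths of $z_\ell^0$ and $z_\ell^1$ so that $\|g_0^0\|^2=\eta_0$ and $\|g_\ell^0\|^2=\|g_\ell^1\|^2=\eta_\ell-\eta'_{\ell-1}$ for $\ell\ge1$. This is possible by (8). Each of the four vectors may use four coordinates of its own, so Lagrange's four-square theorem makes them rational with $O(\log d)$ bits per entry.

Let $R_0,\dots,R_H$ be orthogonal matrices such that $R_\ell$ fixes $F_0+\dots+F_\ell$ pointwise for $\ell\ge1$. For $v=b_1\cdots b_m$, put $b_0=0$ and define

$$a_v=R_0\,(R_1)^{b_1}\cdots(R_m)^{b_m}\Big(\sum_{\ell<m}\big(g_\ell^{b_\ell}+\lambda_\ell y_\ell^{b_\ell}\big)+g_m^{b_m}+y_m^{b_m}\Big).\tag{9}$$

**Lemma 4.** *We have $\|a_v\|=\rho_{|v|}$. Moreover, the following hold for every node $w$ of depth $\ell-1<H$.*

*(a) If $v$ is a proper descendant of $w$, then $a_w^\top a_v=\rho_\ell$.*

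*(b) If $v$ is in the subtree of $w1$, then $a_{w0}^\top a_v=\rho_\ell$.*

*(c) If $v$ is in the subtree of $w1$, and $v'$ is a descendant of $w0$ with $\delta:=|v'|-\ell\ge1$, then*

$$f_{v'}(a_v)\le\zeta'^\top R_\ell\,\zeta-(\sigma+\delta\omega).$$

*Here $\zeta$ and $\zeta'$ lie in $(F_0+\dots+F_\ell)^\perp$, have norm at most $3$, and do not depend on $R_\ell$.*

*Proof.* The sum of the terms $g_j^{b_j}+\lambda_jy_j^{b_j}$ over $j\le\ell$ has squared norm $\eta'_\ell$, by induction on $\ell$. Thus $\|a_v\|^2=\eta_m+\beta_m=\rho_m^2$.

In an inner product of two points, the matrices belonging to their common prefix cancel. In (a), the remaining matrices fix $F_0+\dots+F_{\ell-1}$, so

$$a_w^\top a_v=\eta_{\ell-1}+\lambda_{\ell-1}\beta_{\ell-1}=\rho_\ell.$$

In (b) and (c), the remaining matrices fix $F_0+\dots+F_\ell$. In (b), only this subspace contributes, and it contributes $\eta'_{\ell-1}+\mu_\ell\beta_\ell=\rho_\ell$.

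In (c), it contributes $\eta'_{\ell-1}+\lambda_\ell\mu_\ell\beta_\ell$, which is at most $\eta_\ell$ by (8). Its orthogonal complement contributes $\zeta'^\top R_\ell\zeta$, where $\zeta$ and $\zeta'$ involve only $R_{\ell+1},\dots,R_H$. Finally, $\|a_{v'}\|=\eta_\ell+\sigma+\delta\omega$. ∎

Call $v$ *blocked* if $f_{v'}(a_v)>0$ for some $v'$ that precedes $v$. By (a) and (b), this can happen only for pairs as in (c). We call $\delta$ the *gap* of such a pair.

Define a tree $\mathcal T$ by starting from the root and giving a node of depth less than $H$ both of its children if neither is blocked, and no children otherwise. No node of $\mathcal T$ is blocked.

**Proposition 2.** *For each of the following values of $q$, there are rational matrices $R_\ell$ of encoding length polynomial in $d$ such that $\|a_v\|_\infty\le1$ for all $v$ and the stated conclusion holds.*

*(i) For $q=\lfloor d^{1/3}/9\rfloor$, the tree $\mathcal T$ has at least $2^{H-1}$ nodes, and every blocking pair has gap $O(\sqrt d)$.*

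*(ii) For $q=\lfloor d^{1/4}/6\rfloor$, no node is blocked.*

*Proof.* First choose the matrices independently and uniformly from their orthogonal groups. By (3) and the randomness of $R_0$, we have $\|a_v\|_\infty\le1/2$ for all $v$, except with probability at most $2^{H+2}d\,e^{-d/72}=o(1)$.

Call a pair in Lemma 4(c) a *conflict* if $\zeta'^\top R_\ell\zeta>(\sigma+\delta\omega)/2$. The matrix $R_\ell$ acts on a space of dimension at least $d/2$. By (3), a given pair is therefore a conflict with probability at most $\exp(-d(\sigma+\delta\omega)^2/1296)$. For fixed $v$ and $\delta$, there are at most $H2^\delta$ choices of $v'$. The probability that $v$ has a conflict of gap $\delta$ with an earlier node is thus at most

$$\pi_\delta=H2^\delta\exp\Big(-\frac d{1296}\big(\sigma^2+4\sigma^3\delta+4\sigma^4\delta^2\big)\Big).$$

In case (i), we have $4d\sigma^3/1296\ge2$, so

$$\sum_{\delta\ge1}\pi_\delta\le H\exp(-d\sigma^2/1296)=\exp(-\Omega(d^{1/3})).$$

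Call a node of depth $H$ *safe* if none of the $2H$ children of its proper ancestors has a conflict with an earlier node. The expected fraction of unsafe nodes is $o(1)$. Hence at least $2^{H-1}$ nodes are safe with probability $1-o(1)$.

Moreover, $H=\Theta(d^{2/3})$ and $d\sigma^4=\Theta(d^{-1/3})$. For a large enough constant $C'$, this gives $2^{H+1}\sum_{\delta>C'\sqrt d}\pi_\delta=o(1)$. Thus, with probability $1-o(1)$, no conflict has gap greater than $C'\sqrt d$.

In case (ii), we have $d\sigma^2/1296\ge4H$. The probability that any conflict exists is at most $4^{H+1}e^{-4H}=o(1)$.

Fix matrices with these properties. Write each as a product of at most $d$ reflections whose normals lie in the coordinate subspace on which it acts, and round these normals to rational vectors. This gives rational orthogonal matrices of polynomial encoding length that fix the required subspaces and lie within $d^{-2}$ of the originals in operator norm.

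Lemma 4 still holds, and each $a_v$ moves by at most $3(H+1)d^{-2}=o(\sigma)$. Hence $\|a_v\|_\infty\le1$, and every blocking pair was a conflict before rounding. In particular, all safe nodes belong to $\mathcal T$. ∎

### 4.2 Realization by an SOCP

We now force the algorithm to traverse $\mathcal T$. For $v=b_1\cdots b_m$, let

$$\langle v\rangle=0\,(0b_1)\cdots(0b_m),$$

and let $z(v)$ be this string padded with ones to length $L=2H+1$.

To each binary string $\pi$ of length less than $L$, we attach an affine function $h_\pi$ of $\bar x$. For each internal node $w$ of $\mathcal T$, put

$$h_{\langle w\rangle}=\omega^{-1}f_{w1}+13\,\omega^{-2}f_{w0},\qquad h_{\langle w\rangle0}=\omega^{-1}f_{w0}.$$

Put $h_\pi=1$ for the empty string and $h_\pi=0$ in all other cases.

**Lemma 5.** *Let $v\in\mathcal T$, $z=z(v)$, and $\pi=z_1\cdots z_{i-1}$. Then $h_\pi(a_v)\ge1-z_i$. If $z_i=1$, then $h_\pi$ is a nonnegative combination of functions $f_{v'}$ with $v'\in\mathcal T$ preceding $v$.*

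*Proof.* Lemma 4 gives the following facts.

- We have $f_{v'}(a_v)\ge\omega$ whenever $v$ is in the subtree of $v'$.
- We have $f_{w0}(a_v)=0$ whenever $v$ is in the subtree of $w1$.
- We have $f_{w0}(a_w)=f_{w1}(a_w)=0$.

In addition, $f_{v'}(a_v)\ge-12$ for all $v$ and $v'$.

Let $\pi=\langle w\rangle$ with $w$ internal. If $z_i=0$, then $v$ is in the subtree of $w0$ or $w1$, and $h_\pi(a_v)\ge1$ in both cases. If $z_i=1$, then $v=w$. In this case $h_\pi(a_v)=0$, and both children precede $v$.

Let $\pi=\langle w\rangle0$. If $z_i=0$, then $v$ is in the subtree of $w0$, so $h_\pi(a_v)\ge1$. Otherwise $v$ is in the subtree of $w1$, so $h_\pi(a_v)=0$ and $w0$ precedes $v$.

The empty prefix is followed by $0$, and every remaining prefix is followed by $1$. The claim is immediate in these cases. ∎

The next proof uses the standard linear encodings of circuits [20] and of products [14]. Absorbing their errors by a much larger linear term is an idea also found in Hrubeš [10].

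**Theorem 3.** *There are rational instances of (1) with $p=1$ that satisfy Assumption 1 and have either of the following properties.*

*(i) The encoding length is $2^{O(\sqrt d)}$, and Algorithm 1 performs $2^{\Omega(d^{2/3})}$ iterations.*

*(ii) The encoding length is polynomial in $d$, and Algorithm 1 performs $2^{\Omega(\sqrt d)}$ iterations.*

*In each of these iterations, the relaxation has a unique optimum, and this optimum satisfies $t=1$ and $\|\bar x\|>2$.*

*Proof.* Take the points from the corresponding case of Proposition 2. Construct a Boolean circuit that maps $z(v)$ to $a_v$ and every other string to $0$. For each $i$, construct a separate circuit that maps $z_1\cdots z_{i-1}$ to the coefficients of $h_{z_1\cdots z_{i-1}}$. All outputs are written as differences of binary integers over one fixed denominator, so they are linear functions of the output gates.

Formula (9) can be evaluated in polynomial time. In case (i), membership in $\mathcal T$ can be decided by examining pairs of gap $O(\sqrt d)$. In case (ii), $\mathcal T$ is the complete tree. The total size $s$ of the circuits and the denominator is therefore $2^{O(\sqrt d)}$ in case (i) and polynomial in case (ii).

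Introduce variables $z\in[0,1]^L$ and a variable in $[0,1]$ for each gate. A NOT gate with input $g'$ is represented by $g=1-g'$. An AND gate with inputs $g',g''$ is represented by

$$g\le g',\qquad g\le g'',\qquad g\ge g'+g''-1.$$

Require that $t=1$ and that $\bar x$ equal the output of the first circuit.

The value $h_{z_1\cdots z_{i-1}}(\bar x)$ is a linear combination of output gates $g$ and products $g\bar x_j$. Replace each product by a variable $\psi_{g,j}$ with

$$|\psi_{g,j}|\le g,\qquad|\psi_{g,j}-\bar x_j|\le1-g.$$

Denote the resulting linear expression by $\hat h_i$, and impose $\hat h_i\ge1-z_i$.

For binary $z$, these constraints determine all other variables. By Lemma 5 and $\|a_v\|_\infty\le1$, each $z(v)$ with $v\in\mathcal T$ gives a point of $P_1$. The all-ones string gives a point with $\bar x=0$, which is feasible for the SOCP. All variables are bounded, and shifts and slack variables bring the problem into the form (1).

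Fix $v\in\mathcal T$, and let $z^*=z(v)$, with gate values $g^*$. Consider any point of $P_1$ that satisfies the cuts of the nodes of $\mathcal T$ preceding $v$. Put $e_i=|z_i-z_i^*|$. The error $|g-g^*|$ at a gate is at most the sum of the errors at its inputs, and $|\psi_{g,j}-g^*\bar x_j|\le|g-g^*|$. Hence there is an integer $M=2^{O(s)}$, independent of $v$, such that

$$\big|\hat h_i-h_{z_1^*\cdots z_{i-1}^*}(\bar x)\big|\le M\sum_{j<i}e_j.$$

If $z_i^*=1$, Lemma 5 and the cuts give $h_{z_1^*\cdots z_{i-1}^*}(\bar x)\le0$. In that case,

$$e_i=1-z_i\le\hat h_i\le M\sum_{j<i}e_j.\tag{10}$$

Let the objective be to maximize $-\sum_iW^{-i}z_i$, where $W=4M+1$. By (10),

$$\sum_iW^{-i}(z_i-z_i^*)=\sum_iW^{-i}e_i-2\sum_{i:\,z_i^*=1}W^{-i}e_i\ge\Big(1-\frac{2M}{W-1}\Big)\sum_iW^{-i}e_i=\frac12\sum_iW^{-i}e_i.$$

The point belonging to $z^*$ satisfies the cuts, because $v$ is not blocked. It is therefore the unique optimum of this relaxation.

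By induction, Algorithm 1 visits all points $a_v$ with $v\in\mathcal T$ in postorder. There are at least $2^{H-1}$ of them, where $H=\Theta(d^{2/3})$ in case (i) and $H=\Theta(\sqrt d)$ in case (ii). ∎

### 4.3 Two cones

With one cone, a later cut that is violated by an earlier iterate must have a smaller radius. With two cones, an iterate can have a small radius in one cone and a large radius in the other. Alternating these roles restores exponential growth.

**Theorem 4.** *For $p\ge2$,*

$$2^{\Omega(d)}\le T(p,d,\varepsilon)\le p\big(1+\sqrt{2/\varepsilon}\big)^d.$$

*The lower bound is attained by iterations whose relaxations have unique optima.*

*Proof.* As in (6), the directions of the cuts added to one cone are more than $\sqrt{2\varepsilon}$ apart. Comparing volumes gives the upper bound.

For the lower bound, it suffices to take $p=2$, since further blocks can be fixed at $(1,0)$. In $\mathbb R^{\lfloor d/36\rfloor}$, take a unit vector $e$ and two orthogonal subspaces of $e^\perp$, each of dimension $\Omega(d)$. By (3), for some $N=2^{\Omega(d)}$, these subspaces contain families of unit vectors $\{y_k\}$ and $\{y'_k\}$, indexed by $-3\le k\le N$, whose pairwise inner products have absolute value at most $0.01$.

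Choose a strictly increasing sequence $\alpha_k\in[0.6,0.61]$, and define the unit vectors

$$u_k=\alpha_ke+\sqrt{1-\alpha_k^2}\,\frac{y_k+y_{k-2}}{\|y_k+y_{k-2}\|},\qquad w_k=0.3\,e+\sqrt{0.91}\,y'_k\qquad(k\ge-1).$$

For $k\ge1$, put $\theta_k=u_{k-2}^\top u_k$. Direct calculation gives

$$
\begin{gathered}
0.65<\theta_k<0.72,\qquad u_j^\top u_k<0.4\quad(j\le k-4),\\
u_j^\top w_k=0.3\alpha_j,\qquad w_j^\top w_k<0.1\quad(j\ne k).
\end{gathered}\tag{11}
$$

Embed these vectors isometrically in $\mathbb R^d$ by repeating each coordinate $36$ times, dividing by $6$, and padding with zeros. Their entries then have absolute value at most $1/6$.

Let $i(k)\in\{1,2\}$ have the parity of $k$, and let $\tau>0$. For $1\le k\le N$, define $x_k$ to have block $i(k)$ equal to $\tau(\theta_k,u_k)$ and the other block equal to $(0.3\alpha_{k-1},w_k)$. Both blocks fail the stopping test. By (11), $x_k$ satisfies the initial inequalities and all cuts generated by $x_1,\dots,x_{k-1}$.

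Put $f_k(x)=u_k^\top\bar x^{i(k)}-t^{i(k)}$ and $\Phi_k=f_{k-1}+f_{k-2}$, omitting terms with nonpositive index. Then $\Phi_k(x_k)=0$, and $\Phi_k(x_{k-1})=\tau(1-\theta_{k-1})>0$ for $k\ge2$.

For $j\le k-2$, let $l\in\{k-1,k-2\}$ have parity opposite to that of $j$. Then $f_l(x_j)=0.3(\alpha_l-\alpha_{j-1})>0$, while the other term of $\Phi_k(x_j)$ is at least $-2\tau$. We can therefore fix $\tau$ so that $\Phi_k(x_j)>0$ for all $j<k$.

Let both blocks of $x_{N+1}$ equal $(1,0)$. Choose positive numbers $c_1,\nu_1,c_2,\nu_2,\dots,c_{N+1}$ in this order, each large enough that

$$c_j-c_k+\nu_k\Phi_k(x_j)>0\qquad(k\le N,\ j\ne k).\tag{12}$$

The choice of $\nu_k$ secures the cases $j<k$, and the choice of $c_j$ secures the cases $j>k$.

Consider the SOCP that maximizes $-\sum_jc_j\pi_j$ over probability vectors $\pi$, with $(x^1,x^2)=\sum_j\pi_jx_j$. It satisfies Assumption 1. The cuts generated by $x_1,\dots,x_{k-1}$ imply $\Phi_k(x)\le0$. Averaging (12) with weights $\pi_j$ then shows that $\pi_k=1$ is the unique optimum of the $k$-th relaxation. Algorithm 1 thus visits $x_1,\dots,x_N$. ∎

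### 4.4 The adaptive LP-Newton method

We number the iterations of the ALPN method [17] from $1$. The method maintains a level $\gamma^{(k)}$ and a polyhedral cone, defined by $x^0\ge0$, the initial inequalities, and the cuts. Its iterate $x^{(k)}$ minimizes

$$\|Ax-b\|^2+(c^\top x-\gamma^{(k)})^2$$

over this cone. It then adds the most violated inequality (2) for each block and lowers the level by a Newton step. If $\vartheta_k$ is the optimal value of the current LP relaxation and $\gamma^{(k)}>\vartheta_k$, this step is defined and satisfies [17, proof of Lemma 2]

$$\vartheta_k\le\gamma^{(k+1)}\le\gamma^{(k)}.\tag{13}$$

**Theorem 5.** *Take an instance from Theorem 3, or the two-cone instance from Theorem 4, and let $N$ be the number of prescribed iterates. Fix $\gamma^{(1)}>\vartheta_1$, and multiply $c$ and $\gamma^{(1)}$ by $\kappa>0$. For all sufficiently small $\kappa$, each of the first $N$ iterates of the ALPN method violates a cone constraint by more than $1/2$.*

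*Proof.* Measure levels and objective values in the original units. We show by induction on $k\le N$ that the $k$-th ALPN iterate tends to the $k$-th iterate of Algorithm 1 as $\kappa\to0$. The latter violates a cone constraint by more than $0.8$, so this suffices.

Let $P_k(\kappa)$ and $\vartheta_k(\kappa)$ be the feasible set and the optimal value of the $k$-th ALPN relaxation. Let $P_k$ and $\vartheta_k$ refer to Algorithm 1. By the induction hypothesis, the cuts of $P_k(\kappa)$ converge to those of $P_k$.

The polytope $P_1$ contains a point whose cone blocks equal $(1,0)$, and this point satisfies all cuts strictly. Hence each $x\in P_k$ is a limit of points $x(\kappa)\in P_k(\kappa)$, and $\vartheta_k(\kappa)\to\vartheta_k$. Uniqueness of the optima gives $\vartheta_{k-1}>\vartheta_k$ for $k\ge2$. By (13), we get $\vartheta_k(\kappa)<\gamma^{(k)}\le\gamma^{(1)}$ for small $\kappa$.

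The ALPN iterate satisfies

$$\|Ax^{(k)}-b\|^2+\kappa^2\big(c^\top x^{(k)}-\gamma^{(k)}\big)^2\le\kappa^2\big(c^\top x(\kappa)-\gamma^{(k)}\big)^2.$$

Thus $Ax^{(k)}\to b$. Since $P_1$ has a trivial recession cone, $x^{(k)}$ remains bounded.

Let $(\hat x,\hat\gamma)$ be an accumulation point of $(x^{(k)},\gamma^{(k)})$ as $\kappa\to0$. Then $\hat x\in P_k$, $\hat\gamma\ge\vartheta_k$, and

$$|c^\top\hat x-\hat\gamma|\le|c^\top x-\hat\gamma|\qquad(x\in P_k).$$

Hence $\hat x$ maximizes $c^\top x$ over $P_k$, and this maximizer is unique. ∎

In particular, the ALPN method can need $2^{\Omega(\sqrt d)}$ projections on an SOCP with one cone and polynomially many variables, however the projections are computed. We do not bound the encoding length of $\kappa$.

## 5 Conclusions

At a fixed tolerance, the cutting-plane method needs $\exp(d^{2/3+o(1)})$ iterations in the worst case for one second-order cone, and $\exp(\Theta(d))$ for two. It is not a polynomial-time algorithm even for one cone. The drop from two cones to one has the same direction as in the experiments of [17], although worst-case bounds do not explain the behavior on random instances.

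Several questions remain open. For one-cone instances of polynomial size, the exponent lies between $1/2$ and $2/3$. For bounds linear in $\log(1/\varepsilon)$, it lies between $2/3$ and $5/6$. Our two-cone instance is exponentially large and badly scaled, and we do not know whether this is necessary. Finally, the upper bounds require each relaxation to be solved to optimality, and we have not proved them for the ALPN method.
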